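# When does ELBO maximization recover the true model?

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximizing the Evidence Lower Bound (ELBO) over a countable collection of models is known to give a good estimate of the distribution of the data. Whether it can identify the true model, at every parameter value and without regularity conditions, has remained open. We prove that if any procedure identifies the true model, then so does the marginal likelihood under a suitable prior. This prior does not depend on the sample size, and it can be obtained by moving an arbitrarily small fraction of the mass of a given prior. The exceptional null set in Doob's theorem can therefore be removed for the model index whenever consistent selection is possible at all. The same conclusion holds for the untempered ELBO under a mild condition on the variational sets. It is false for the tempered ELBO: we exhibit models that are easy to tell apart, but for which every prior, every variational set and every exponent $\alpha<1$ fail.

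## 1. Introduction

Variational inference replaces the marginal likelihood, or evidence, by a lower bound that can be optimized. Practitioners also use this bound to compare models (Blei et al., 2017). Building on Alquier and Ridgway (2020), Chérief-Abdellatif (2019) justified this practice for estimation. For an arbitrary countable collection of models and a likelihood raised to a power $\alpha<1$, a prior mass condition ensures that the selected approximation converges at the rate of the true model. That paper leaves open the recovery of the true model itself, and expects it to need stronger assumptions.

Recovery by the ELBO has since been proved for regular parametric models (Zhang and Yang, 2024) and for finite mixtures (Wang and Yang, 2024). For arbitrary models, the question is unresolved even for the exact evidence. The theorem of Doob (1949) gives recovery outside a set of prior probability zero, and Kleijn (2021) characterizes this almost-everywhere property by the existence of Bayesian tests. Such exceptional sets can be topologically very large (Freedman, 1965). Results valid at every parameter follow Schwartz (1965) and use Kullback–Leibler support, together with entropy bounds, comparisons of prior masses or special structure. See Dass and Lee (2004), Ghosal et al. (2008), Chambaz and Rousseau (2008), the survey of Chib and Kuffner (2016), and Drton et al. (2026) for probabilistic PCA. By contrast, non-Bayesian selection is possible under weak topological conditions (Dembo and Peres, 1994; Ermakov, 2017).

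In this paper we close the gap between the two theories. We show that the existence of a consistent selector, which is obviously necessary, is sufficient for the existence of a prior under which the evidence recovers the true model everywhere. This follows from an oracle inequality that compares the posterior with an arbitrary procedure, simultaneously for all parameters and summed over all sample sizes. We then extend the result to the ELBO with restricted variational sets. Finally, we show that tempering can make recovery impossible, and that the cause is the robustness to misspecification that tempering provides. Our positive results are existence theorems: they do not give an algorithm for computing the prior.

The proofs descend from the least favourable priors of Wald (1950), in the maximum entropy form of Grünwald and Dawid (2004). Compactness is replaced by a maximality argument in the spirit of Ekeland (1974). Related existence results for priors concern point estimation (Ritov et al., 2014), sequential prediction (Ryabko, 2019) and deterministic data streams (Juhl, 1993).

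Section 2 sets the notation, Section 3 states the main results, and Section 4 gives applications. The proofs are in the appendix.

## 2. Framework

We observe i.i.d. variables $X_1^n=(X_1,\dots,X_n)$ with distribution $P^0$. The models $\mathcal M_K=\{P_\theta:\theta\in\Theta_K\}$, $K\ge1$, are finite or countable in number and may overlap. Let $\Theta$ be the disjoint union of the $\Theta_K$, and write $\kappa(\theta)=K$ for $\theta\in\Theta_K$.

Our only standing assumption is that a likelihood exists: each $P_\theta$ has a density $p_\theta(x)$, jointly measurable in $(\theta,x)$, with respect to one $\sigma$-finite measure $\mu$. Measurability in $\theta$ is not needed when all priors are discrete. We put $L_n(\theta)=\prod_{i\le n}p_\theta(X_i)$ and $\ell_n=\log L_n$.

Let $\mathcal P=\bigcup_K\mathcal M_K$. The **true index** of $P\in\mathcal P$ is $K(P)=\min\{K:P\in\mathcal M_K\}$. We write
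$$\Theta^*=\{\theta:\kappa(\theta)=K(P_\theta)\}$$
for the set of parameters whose distribution does not belong to an earlier model.

A selector is a sequence of measurable maps $\tilde K_n=\tilde K_n(X_1^n)$. It is consistent if $P(\tilde K_n=K(P))\to1$ for every $P\in\mathcal P$. The collection of models is **recoverable** if a consistent selector exists. No uniformity or rate is required. Given such a selector, define
$$T(\theta)=\inf\big\{m\ge1:\ P_\theta(\tilde K_n=\kappa(\theta))\ge 2/3\ \text{ for all }n\ge m\big\}.$$
This measurable function is finite exactly on $\Theta^*$.

A prior is a probability $\pi=\sum_K\pi_K\Pi_K$ on $\Theta$, where $\Pi_K$ is a probability on $\Theta_K$. For $A\subset\Theta$, we set
$$m_n(A)=\int_AL_n\,d\pi,\qquad \pi(A\mid X_1^n)=\frac{m_n(A)}{m_n(\Theta)}.$$
Given $\alpha\in(0,1]$ and nonempty variational sets $\mathcal F_K$ of probabilities on $\Theta_K$, the criterion of Chérief-Abdellatif (2019) is
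$$\mathrm{crit}_n(K)=\mathrm{ELBO}(K)-\log\frac1{\pi_K}=\sup_{\rho\in\mathcal F_K}\Big\{\alpha\int\ell_n\,d\rho-\mathrm{KL}(\rho,\pi)\Big\}.$$
Here $\mathrm{KL}(\rho,\pi)=\int\log(d\rho/d\pi)\,d\rho$, and those $\rho$ with infinite divergence are ignored. We write $\hat K_n=K$ when $K$ is the unique maximizer. Ties count as errors.

The Donsker–Varadhan formula gives
$$\mathrm{crit}_n(K)\le\log\int_{\Theta_K}L_n^\alpha\,d\pi, \tag{2.1}$$
with equality when $\mathcal F_K$ contains all probabilities on $\Theta_K$. In that case, and for $\alpha=1$, $\hat K_n$ is the model with the largest posterior probability.

These definitions make sense for any nonzero finite measure $\pi$. Normalizing $\pi$ changes neither the posterior nor $\hat K_n$.

We say that the criterion **recovers the true model everywhere** if, for every $P^0\in\mathcal P$, almost surely $\hat K_n=K(P^0)$ for all large $n$.

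## 3. Recovery of the true model by the ELBO criterion

We begin with the case where the bound is tight.

**Theorem 1.** *Let $\alpha=1$, and let each $\mathcal F_K$ contain all probabilities on $\Theta_K$. The following are equivalent.*

1. *The collection of models is recoverable.*
2. *For some prior, the criterion recovers the true model everywhere.*

*Suppose that they hold. Take any prior $\pi^0$ with $\pi^0(\Theta^*)=1$, any $\varepsilon>0$ and any positive sequence $a_n=o(n)$. Then the prior $\pi$ can be chosen within total variation distance $\varepsilon$ of $\pi^0$, discrete if $\pi^0$ is discrete, and such that for every $P^0\in\mathcal P$, almost surely,*
$$\pi\big(\Theta_{K(P^0)}\mid X_1^n\big)\ge1-e^{-a_n}\quad\text{for all large }n.$$

The condition $\pi^0(\Theta^*)=1$ says that the prior of each model gives no mass to the earlier models. The theorem involves no entropy bound and no Kullback–Leibler support condition. In particular, $P^0$ may be at infinite divergence from $\pi$-almost every $P_\theta$.

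Theorem 1 follows from a nonasymptotic inequality. For each $n$, let $\mathcal C_n$ be a countable family of measurable subsets of $\Theta$. Let $\hat C_n=\hat C_n(X_1^n)\in\mathcal C_n$ be any measurable procedure, and let $c_n\ge0$ be any weights. Define
$$R(\theta)=\sum_{n\ge1}c_n\,P_\theta(\theta\notin\hat C_n),\qquad V_n(\theta)=\bigcup\{C\in\mathcal C_n:\theta\in C\}.$$
For model selection, $\mathcal C_n=\{\Theta_K:K\ge1\}$ and $V_n(\theta)=\Theta_{\kappa(\theta)}$. If $\mathcal C_n$ consists of balls of radius $r$, then $V_n(\theta)$ lies in the ball of radius $2r$ around $\theta$.

**Theorem 2.** *Let $\pi^0$ be a finite measure with $\int R\,d\pi^0<\infty$, and let $\eta,\varepsilon>0$. There is a discrete measure $\nu$, of mass at most $\varepsilon+\frac6\eta\int R\,d\pi^0$, such that $\pi=\pi^0+\nu$ has the following property. For every $\theta$ with $R(\theta)<\infty$, the posterior is $P_\theta$-almost surely well defined, and*
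$$\sum_{n\ge1}c_n\,\mathbb E_\theta\Big[\pi\big(V_n(\theta)^c\mid X_1^n\big)^2\Big]\le 3\sum_{n\ge1}c_n\,P_\theta(\theta\notin\hat C_n)+\eta .$$

We now turn to restricted variational sets. Theorem 1 does not cover them, because the ELBO of the true model may lie far below its log-evidence.

**Assumption V.** *The collection is recoverable, and $T$ is defined from some consistent selector. There is a countable set $\mathcal D\subset\bigcup_K\mathcal F_K$ such that the following holds for every $P\in\mathcal P$, with $K=K(P)$.*

*(a) Some $\rho\in\mathcal D\cap\mathcal F_K$ satisfies $\int\big[\mathrm{KL}(P,P_\theta)+\log T(\theta)\big]\rho(d\theta)<\infty$.*

*(b) Some sequence $\rho_j\in\mathcal F_K$ satisfies*
$$\int\mathrm{KL}(P,P_\theta)\,\rho_j(d\theta)\to0\qquad\text{and}\qquad\sup_j\int\log T\,d\rho_j<\infty .$$

**Remark 3.** The first condition in (b) is the first half of the extended prior mass condition of Alquier and Ridgway (2020), without a rate. Their second half, which bounds the divergence from $\rho_j$ to the prior, is not needed. The sample size $T$ required by the selector enters only through its logarithm.

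**Remark 4.** Suppose that each $\mathcal F_K$ contains the point masses, as the mean-field set of all product measures does. Then (b) is automatic. Condition (a) holds if there is a countable subset of $\Theta^*$ in which every $P$ finds a parameter of index $K(P)$ at finite divergence. This is always the case when likelihood ratios are bounded.

**Theorem 5.** *Let $\alpha=1$ and suppose that Assumption V holds. For any prior $\pi^0$ with $\pi^0(\Theta^*)=1$ and any $\varepsilon>0$, there is a prior within total variation distance $\varepsilon$ of $\pi^0$ for which the criterion recovers the true model everywhere.*

Selecting with a lower bound therefore does not reduce the class of problems that can be solved, within the scope of Assumption V. This holds even when $\mathcal F_K$ contains only the point masses. The criterion is then the two-part description length of Barron and Cover (1991).

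The general estimation theory of the ELBO takes $\alpha<1$. For recovery, this choice has a cost. Let $\mu$ be uniform on $[0,1]\times\{-1,1\}^2$. For measurable $f:[0,1]\to[-\frac12,\frac12]$ and $t\in[0,\frac12]$, let $P_{f,t}$ have density
$$p_{f,t}(z,y,y')=(1+f(z)y)(1+ty').$$
This is a binary regression observed together with an independent coin. Let
$$\mathcal M_1=\{P_{f,0}:|f|=\tfrac12\text{ a.e.}\},\qquad \mathcal M_K=\{Q_K\}\quad(K\ge2), \tag{3.1}$$
where $(Q_K)$ lists without repetition the $P_{f,t}$ such that $t>0$ is rational and $f$ is a dyadic step function with rational values. We give $\Theta_1=\{f:|f|=\frac12\}$ the $L^1$ distance, for which it is complete. Upper limits of dyadic averages provide jointly measurable densities.

All these densities lie in $[\frac14,\frac94]$. Deciding whether $\mathcal M_1$ is true only requires deciding whether the coin is fair.

**Theorem 6.** *Consider the models (3.1).*

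1. *For $\alpha=1$ and any variational sets containing the point masses, some prior makes the criterion recover the true model everywhere.*
2. *For every $\alpha<1$, every prior and all variational sets, there is $P^0\in\mathcal P$ such that*
$$\liminf_{n\to\infty}P^0\big(\hat K_n=K(P^0)\big)=0 .$$
*If all the weights $\pi_K$ are positive, this holds at $P^0=P_{f,0}$ for all $f$ in a dense $G_\delta$ subset of $\Theta_1$.*

The proof uses only one feature of tempering. Certain distributions outside $\mathcal P$ are Kullback–Leibler limits of the $Q_K$ and are separated from $\mathcal M_1$. The misspecified oracle inequality of Chérief-Abdellatif (2019) forces the criterion to reject $\mathcal M_1$ under these distributions. We show that any selector which does so is inconsistent somewhere in $\mathcal M_1$. In this example, no procedure can combine that form of robustness with recovery.

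Such a failure requires large models. Call a set of distributions *small* if, for every $\delta>0$, it is a finite union of sets within each of which $\mathrm{KL}(P,Q)\le\delta$ for all pairs $P,Q$.

**Proposition 7.** *Suppose that the collection is recoverable, that $\mathcal P$ is a countable union of small sets, and that each $\mathcal F_K$ contains the point masses. For every $\alpha<1$, there is a prior such that $P^0(\hat K_n=K(P^0))\to1$ for all $P^0\in\mathcal P$.*

The condition on $\mathcal P$ holds when each $\Theta_K$ is a $\sigma$-compact metric space on which the divergence is jointly continuous.

## 4. Applications

Recoverability is often easy to check. On $\mathbb R^d$, let $d_{\rm Kol}$ be the uniform distance between distribution functions.

**Corollary 8.** *Suppose that the data lie in $\mathbb R^d$ and that each $\mathcal M_K$ is closed in $\mathcal P$ for $d_{\rm Kol}$. Then the collection is recoverable, and all the conclusions of Theorem 1 hold.*

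Relative weak closedness is enough. For example, $\mathcal M_K$ may be the set of all densities on $\mathbb R$ with at most $K$ modes (Donoho, 1988). One may also take for $\mathcal M_1$ the Gaussian, the log-concave or the product densities, and for $\mathcal M_2$ all Lebesgue densities. This gives Bayes factors for normality, log-concavity and independence that are consistent at every density, with no smoothness or tail condition.

Assumption V also covers variational sets without point masses. Consider probabilistic PCA in fixed dimension $d$, with known $\sigma^2>0$. Here $\Theta_K=\mathbb R^{d\times K}$ for $1\le K\le d$, and $P_W=\mathcal N(0,WW^T+\sigma^2I_d)$.

**Corollary 9.** *In probabilistic PCA, let $\mathcal F_K$ consist of the laws with independent nondegenerate Gaussian columns. Then Assumption V holds. For $\alpha=1$, every absolutely continuous prior is a total variation limit of absolutely continuous priors under which the ELBO recovers the number of components everywhere.*

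Theorem 2 also allows recovery to be combined with estimation in any metric. The usual testing approach can be inadequate for losses that are not comparable to the Hellinger distance (Hoffmann et al., 2015). Let $\psi$ map $\mathcal P$ to a separable metric space $(E,\mathsf d)$, with $\theta\mapsto\psi(P_\theta)$ measurable.

**Corollary 10.** *Suppose that the collection is recoverable. Suppose that for each $K$ there are estimators $\hat\psi_{K,n}$ and numbers $r_{K,n}>0$ such that*
$$\sum_nP\big(\mathsf d(\hat\psi_{K,n},\psi(P))>r_{K,n}\big)<\infty\quad\text{whenever }K(P)=K .$$
*Then there is one prior such that, for every $P^0\in\mathcal P$ and with $K_0=K(P^0)$, almost surely*
$$\pi\Big(\theta\in\Theta_{K_0},\ \mathsf d\big(\psi(P_\theta),\psi(P^0)\big)\le3r_{K_0,n}\ \Big|\ X_1^n\Big)\to1 .$$

## Discussion

When the prior may be chosen, the evidence recovers the true model under the weakest possible assumption, namely that some method does. The untempered ELBO shares this property under Assumption V. The tempered ELBO is consistent under the compactness condition of Proposition 7, but can fail for all priors on larger models.

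Our priors are built from a consistent selector by a maximality argument. The results do not say that a particular default prior is consistent, and finding computable versions of the construction is a natural next step.

Corollary 10 requires a rate, however slow, that is common to all distributions with the same index. We do not know whether every consistently estimable parameter admits an everywhere consistent posterior when no such rate exists.

## Appendix A. Two lemmas

The first lemma is the standard amplification of a selector by voting.

**Lemma 11.** *Let $\tilde K_n$ be a consistent selector and let $1\le N_n\le n$ be integers. There is a selector $\bar K_n$ such that*
$$P_\theta\big(\bar K_n\ne\kappa(\theta)\big)\le e^{-N_n/18}\quad\text{whenever }\lfloor n/N_n\rfloor\ge T(\theta).$$

*Proof.* Apply the given selector to $N_n$ disjoint blocks of length $\lfloor n/N_n\rfloor$, and return the smallest of the most frequent answers. The answers are independent, and each equals $\kappa(\theta)$ with probability at least $2/3$. By Hoeffding's inequality, the probability that at most half are correct is at most $\exp(-2N_n/36)$. ∎

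The second lemma produces the priors. For an arbitrary set $I$, let $\mathcal W(I)$ be the set of functions $w:I\to[0,\infty)$ with $|w|=\sum_iw(i)<\infty$. Each such $w$ has countable support.

**Lemma 12.** *Let $\Phi:\mathcal W(I)\to[0,\infty)$ be nondecreasing for the pointwise order. Suppose that $\Phi(w)\le A+q|w|$ for some $A<\infty$ and $0\le q<1$. Then there is $w$ with $|w|\le A/(1-q)$ such that*
$$\Phi(w+s\mathbf 1_i)-\Phi(w)<s\qquad\text{for all }i\in I,\ s>0. \tag{A.1}$$

*Proof.* Let $\mathcal S=\{w:|w|\le\Phi(w)\}$. This set contains $0$, and its elements satisfy $|w|\le A/(1-q)$.

Let $\bar w$ be the pointwise supremum of a nonempty totally ordered subset of $\mathcal S$. Every finite partial sum of $\bar w$ is approached by the corresponding sums of elements of that subset. Hence $|\bar w|=\sup|w|<\infty$. Monotonicity gives $\Phi(\bar w)\ge\sup\Phi(w)\ge|\bar w|$, so $\bar w\in\mathcal S$.

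By Zorn's lemma, $\mathcal S$ has a maximal element $w$. Since $w+s\mathbf 1_i\notin\mathcal S$,
$$\Phi(w+s\mathbf 1_i)<|w|+s\le\Phi(w)+s. \qquad∎$$

In both uses of this lemma, $\Phi$ measures how undecided the Bayesian procedure is. The competing procedure bounds $\Phi$ from above. A parameter at which the Bayesian procedure performed badly would be a place where added prior mass increases $\Phi$ too quickly, contradicting (A.1).

## Appendix B. Proof of Theorem 2

Let $I=\{\theta:R(\theta)<\infty\}$, which we may assume nonempty.

**Step 1: making the posterior well defined.** A family of probabilities dominated by a $\sigma$-finite measure contains a countable subfamily with the same common null sets (Halmos and Savage, 1949). Apply this to $\{P_\theta^{\otimes n}:\theta\in I\}$ for each $n$, and let $D\subset I$ be the union of the resulting countable sets of parameters. Choose a measure $\nu_0$ on $D$ that charges every point of $D$ and satisfies
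$$\int(1+6R/\eta)\,d\nu_0\le\varepsilon .$$

Let $\pi\ge\nu_0$ be finite. On $\{m_n(\Theta)=0\}$, we have $L_n(\theta)=0$ for every $\theta\in D$. This event is therefore null for all $\theta\in D$, and hence for all $\theta\in I$. Also $m_n(\Theta)<\infty$ almost everywhere, because its integral is $\pi(\Theta)$.

**Step 2: the functional.** For $a,b\ge0$, define
$$h(a,b)=2b-\frac{b^2}{a+b},\qquad h(0,0)=0 .$$
Then $0\le h(a,b)\le2b$, and $h$ is nondecreasing in both variables. For $m=a+b>0$ and $x\ge0$,
$$h(a+x,b)-h(a,b)=\frac{x\,b^2}{m(m+x)},\qquad h(a,b+x)-h(a,b)\ge x. \tag{B.1}$$
The second relation follows from $\partial_bh=1+a^2/(a+b)^2$.

For $w\in\mathcal W(I)$, put
$$\pi_w=\pi^0+\nu_0+\sum_{\theta\in I}\frac{w(\theta)}{3R(\theta)+\eta}\,\delta_\theta .$$
With $m_n$ computed under $\pi_w$, define
$$H_n^w=\inf_{C\in\mathcal C_n}h\big(m_n(C),m_n(C^c)\big),\qquad \Phi(w)=\sum_nc_n\int H_n^w\,d\mu^{\otimes n}.$$
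The functional $\Phi$ is nondecreasing. Taking $C=\hat C_n$ in the infimum and using Fubini's theorem gives
$$\Phi(w)\le2\sum_nc_n\int m_n(\hat C_n^c)\,d\mu^{\otimes n}=2\int R\,d\pi_w\le2\int R\,d(\pi^0+\nu_0)+\tfrac23|w| .$$

Let $w$ be given by Lemma 12, and set $\pi=\pi_w$. Then $|w|\le6\int R\,d(\pi^0+\nu_0)$. The mass of $\nu=\pi-\pi^0$ is therefore at most
$$\nu_0(\Theta)+\frac{|w|}\eta\le\varepsilon+\frac6\eta\int R\,d\pi^0 .$$

**Step 3: the inequality at an arbitrary parameter.** Fix $\theta\in I$ and $u>0$, and let $w'=w+u(3R(\theta)+\eta)\mathbf 1_\theta$. Then $\pi_{w'}=\pi+u\delta_\theta$. Write $m=m_n(\Theta)$ and $v=m_n(V_n(\theta)^c)$, both computed under $\pi$, and $x=uL_n(\theta)$. Suppose that $0<m<\infty$.

We claim that, for every $C\in\mathcal C_n$, the added mass increases $h(m_n(C),m_n(C^c))$ by at least $xv^2/(m(m+x))$.

- If $\theta\in C$, then $C\subset V_n(\theta)$, so $m_n(C^c)\ge v$. The first relation in (B.1) gives the claim.
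- If $\theta\notin C$, the increase is at least $x$. This is enough because $v\le m$.

The lower bound does not depend on $C$, so it also holds for $H_n^{w'}-H_n^w$. Integrate it, sum over $n$, apply (A.1) and divide by $u$:
$$\sum_nc_n\,\mathbb E_\theta\left[\frac{m_n(V_n(\theta)^c)^2}{m_n(\Theta)\,\big(m_n(\Theta)+uL_n(\theta)\big)}\right]\le3R(\theta)+\eta .$$
Monotone convergence as $u\downarrow0$ proves the theorem. ∎

## Appendix C. Proof of Theorem 1

If statement 2 holds, then $\hat K_n$, with ties resolved by a fixed rule, is a consistent selector.

Conversely, assume statement 1. We may suppose that $a_n\ge1$. Apply Lemma 11 with
$$N_n=\min\{n,\lceil36(a_n+\log n)\rceil\}.$$
Since $N_n=o(n)$, every $\theta\in\Theta^*$ satisfies
$$P_\theta(\bar K_n\ne\kappa(\theta))\le n^{-2}e^{-2a_n}\quad\text{for all large }n .$$
Take $\mathcal C_n=\{\Theta_K:K\ge1\}$, $\hat C_n=\Theta_{\bar K_n}$ and $c_n=e^{2a_n}$. Then $R<\infty$ on $\Theta^*$.

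Let $\pi^0$ be any prior carried by $\Theta^*$. Choose $B$ so large that $\pi^0(R>B)$ is as small as desired. Apply Theorem 2 to the restriction of $\pi^0$ to $\{R\le B\}$. By taking $\eta$ large and $\varepsilon$ small in that theorem, the added mass can also be made as small as desired. After normalization, the resulting prior $\pi$ is arbitrarily close to $\pi^0$ in total variation. It is discrete if $\pi^0$ is.

Every $P^0\in\mathcal P$ equals $P_\theta$ for some $\theta\in\Theta^*$. By Theorem 2, the series
$$\sum_ne^{2a_n}\,\pi\big(\Theta_{K(P^0)}^c\mid X_1^n\big)^2$$
has finite expectation, so its terms tend to zero almost surely. This proves the posterior bound. Since $e^{-a_n}<1/2$, the true model is eventually the unique model of largest posterior probability. ∎

## Appendix D. Proof of Theorem 5

We will use the standard inequality
$$\mathbb E_P\Big|\log\frac pq\Big|\le \mathrm{KL}(P,Q)+\sqrt{2\,\mathrm{KL}(P,Q)}. \tag{D.1}$$
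It follows from $\mathbb E_P(\log(q/p))_+\le\int(q-p)_+\,d\mu$ and Pinsker's inequality.

**Step 1: candidate priors.** Apply Lemma 11 with $N_n=\lfloor\sqrt n\rfloor$, and put
$$S(\theta)=1+\sum_nn^4\,P_\theta\big(\bar K_n\ne\kappa(\theta)\big).$$
The exponential bound of that lemma applies when $n\ge T(\theta)^2$. Hence $1\le S\le C_0T^{10}$ for an absolute constant $C_0$.

Let $I$ be the set of $\rho\in\bigcup_K\mathcal F_K$ with $\int\log T\,d\rho<\infty$. Let $\pi^1$ be the restriction of $\pi^0$ to $\{S\le B\}$, and let $w_0\in\mathcal W(I)$ be positive on $\mathcal D\cap I$. For $w\in\mathcal W(I)$, define
$$\pi_w(d\theta)=\pi^1(d\theta)+\sum_{\rho\in I}(w_0+w)(\rho)\,\frac{\rho(d\theta)}{S(\theta)} .$$
Also define
$$G_n(\rho)=\exp\int(\ell_n-\log S)\,d\rho,\qquad M_n(K)=\sup_{\rho\in I\cap\mathcal F_K}(w_0+w)(\rho)\,G_n(\rho),$$
with $\sup\emptyset=0$. Each $G_n(\rho)$ is well defined and finite almost everywhere, since $\int L_n\,d\rho$ is finite almost everywhere. Only countably many $\rho$ contribute to the supremum.

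If $(w_0+w)(\rho)>0$, then $\rho\ll\pi_w$ and $d\rho/d\pi_w\le S/(w_0+w)(\rho)$. Together with (2.1), this shows that under $\pi_w$,
$$M_n(K)\le e^{\mathrm{crit}_n(K)}\le m_n(\Theta_K). \tag{D.2}$$
It is therefore enough to arrange that $M_n(K)>m_n(\Theta_K^c)$ eventually, where $K$ is the true index.

**Step 2: the functional.** For $0<\eta\le1/6$, let
$$\Phi(w)=\eta\sum_nn^4\int\sum_K\min\big\{M_n(K),\,2m_n(\Theta_K^c)\big\}\,d\mu^{\otimes n}.$$
Every term is nondecreasing in $w$. Bound the term $K=\bar K_n$ by its second argument, and the other terms by $m_n(\Theta_K)$. The inner sum is then at most $3m_n(\Theta_{\bar K_n}^c)$. By Fubini's theorem,
$$\Phi(w)\le3\eta\int S\,d\pi_w\le3\eta\,(B+|w_0|)+\tfrac12|w| .$$
Lemma 12 gives $w$ satisfying (A.1), with $|w|\le6\eta(B+|w_0|)$. Set $\pi=\pi_w$.

Choose $B$ large, then $|w_0|$ small, then $\eta$ small. Since $S\ge1$, the normalized version of $\pi$ is then within $\varepsilon$ of $\pi^0$.

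**Step 3: failure at a given likelihood scale is unlikely.** Fix $P^0\in\mathcal P$, let $K=K(P^0)$, and let $L_n^0$ be the likelihood of $P^0$. Take $\rho_j$ from Assumption V(b), and put $b=\sup_j\int\log S\,d\rho_j<\infty$. For $n\ge1$ and $u>0$, consider the event
$$E_{n,u}=\big\{M_n(K)\le m_n(\Theta_K^c),\quad uL_n^0<m_n(\Theta_K^c)\le2uL_n^0\big\}.$$
Let $E_{n,u}^j$ be its intersection with $\{\int\ell_n\,d\rho_j\ge\log L_n^0-1\}$.

For fixed $n$, inequality (D.1) and Jensen's inequality give
$$\mathbb E_{P^0}\Big|\int\ell_n\,d\rho_j-\log L_n^0\Big|\to0\quad\text{as }j\to\infty .$$
Hence $P^0(E_{n,u}^j)\to P^0(E_{n,u})$.

Now increase $w(\rho_j)$ by $s=4ue^{b+1}$. This leaves $m_n(\Theta_K^c)$ unchanged. On $E_{n,u}^j$, the new value of $M_n(K)$ is at least
$$s\,G_n(\rho_j)\ge4uL_n^0\ge2m_n(\Theta_K^c).$$
On that event, the minimum indexed by $(n,K)$ in $\Phi$ rises from at most $m_n(\Theta_K^c)$ to exactly $2m_n(\Theta_K^c)$. It thus gains at least $uL_n^0$. No term of $\Phi$ decreases, so (A.1) gives
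$$\eta n^4u\,P^0(E_{n,u}^j)\le4ue^{b+1}.$$
Letting $j\to\infty$, we obtain
$$P^0(E_{n,u})\le\frac{4e^{b+1}}{\eta n^4}\qquad\text{for all }n\ge1,\ u>0. \tag{D.3}$$

**Step 4: there are few relevant scales.** Put $Z_n=m_n(\Theta_K^c)/L_n^0$. Sum (D.3) over $u=2^k$ for the integers $-n^2\le k<n^2$. The resulting bound is $O(n^{-2})$. By the Borel–Cantelli lemma, almost surely only finitely many $n$ satisfy both
$$M_n(K)\le m_n(\Theta_K^c)\qquad\text{and}\qquad2^{-n^2}<Z_n\le2^{n^2}.$$

Since $\mathbb E_{P^0}Z_n\le\pi(\Theta)$, Markov's inequality shows that $Z_n>2^{n^2}$ also occurs only finitely often.

Finally, take $\rho$ from Assumption V(a), so that $w_0(\rho)>0$. By (D.1), $\log L_n^0-\int\ell_n\,d\rho$ is a sum of $n$ integrable i.i.d. variables. The strong law of large numbers gives $M_n(K)/L_n^0\ge e^{-O(n)}$ almost surely. For large $n$, the inequality $Z_n\le2^{-n^2}$ therefore implies $M_n(K)>m_n(\Theta_K^c)$.

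Thus, almost surely, $M_n(K)>m_n(\Theta_K^c)$ for all large $n$. We conclude by (D.2). ∎

## Appendix E. Proof of Theorem 6

**Statement 1.** The model $\mathcal M_1$ is the subset of $\mathcal P$ on which $P(Y'=-1)=1/2$, and the other models are singletons. All are closed in $\mathcal P$ for $d_{\rm Kol}$, so the collection is recoverable by Corollary 8. Likelihood ratios are bounded, so Remark 4 and Theorem 5 apply.

**Statement 2.** If some $\pi_K$ is zero, that model is never selected and the claim is immediate. Assume that all weights are positive. For $K\ge2$, we have $e^{\mathrm{crit}_n(K)}=\pi_KL_n(Q_K)^\alpha$. By (2.1), whatever $\mathcal F_1$ is,
$$\{\hat K_n=1\}\subset A_n:=\Big\{\pi_1\int L_n^\alpha\,d\Pi_1\ge\sup_{K\ge2}\pi_KL_n(Q_K)^\alpha\Big\}.$$

For $N\ge1$, let
$$U_N=\{f\in\Theta_1:\ P_{f,0}(A_n)<1/N\ \text{ for some }n\ge N\}.$$
This set is open, because $f\mapsto P_{f,0}^{\otimes n}$ is continuous from $L^1$ to total variation. If every $U_N$ is dense, then Baire's theorem shows that $\bigcap_NU_N$ is a dense $G_\delta$, which proves the result.

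Fix $f\in\Theta_1$, $N\ge1$ and $\delta\in(0,1)$. Let $g$ equal $0$ on $[0,\delta]$ and $f$ elsewhere.

*The criterion rejects $\mathcal M_1$ under $P_{g,0}$.* Since $\alpha<1$,
$$c:=\delta\Big(1-\tfrac12\big[(3/2)^\alpha+(1/2)^\alpha\big]\Big)>0 .$$
Let $f'\in\Theta_1$ and condition on the covariate $Z$. A direct computation when $Z\le\delta$, and Jensen's inequality otherwise, give
$$\mathbb E_{P_{g,0}}\big[(p_{f',0}/p_{g,0})^\alpha\big]\le1-c .$$
Writing $L_n^g$ for the likelihood of $P_{g,0}$, we deduce that
$$\mathbb E_{P_{g,0}}\int(L_n/L_n^g)^\alpha\,d\Pi_1\le e^{-cn}.$$

The densities are bounded away from zero, step functions are dense in $L^2$, and $t$ can be arbitrarily small. Hence some $Q_K$ satisfies $\mathrm{KL}(P_{g,0},Q_K)<c/2$. By the law of large numbers, $(L_n(Q_K)/L_n^g)^\alpha\ge e^{-cn/2}$ with probability tending to one. Markov's inequality now gives $P_{g,0}(A_n)\to0$. Fix $n\ge N$ with $P_{g,0}(A_n)<1/(2N)$.

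*At this sample size, $\mathcal M_1$ imitates $P_{g,0}$.* We use rapidly oscillating functions, as in the counterexample of Barron et al. (1999). Divide $[0,\delta]$ into $m$ equal cells, and draw independent uniform signs $\xi_1,\dots,\xi_m$. Let $f_\xi$ equal $\xi_i/2$ on the $i$-th cell and $f$ outside $[0,\delta]$. Then $f_\xi\in\Theta_1$ and $\|f_\xi-f\|_1\le\delta$.

Condition on the $n$ covariates. If no two lie in the same cell, the law of the responses under $P_{f_\xi,0}$, averaged over $\xi$, is exactly their law under $P_{g,0}$. Two covariates share a cell with probability at most $n^2/m$. Therefore, for large $m$,
$$\mathbb E_\xi\,P_{f_\xi,0}(A_n)\le P_{g,0}(A_n)+n^2/m<1/N .$$
Some $f_\xi$ thus belongs to $U_N$. Since $f$ and $\delta$ were arbitrary, $U_N$ is dense. ∎

## Appendix F. Proof of Proposition 7

Identify each $P\in\mathcal P$ with one of its parameters in $\Theta^*$. Partition $\mathcal P$ into countably many nonempty small sets $A_1,A_2,\dots$, on each of which $K(\cdot)$ and $T$ are constant.

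Suppose that $A_i$ and $A_j$ have different true indices, and let $m$ be the larger of their two values of $T$. One event depending on $X_1^m$ has probability at least $2/3$ throughout $A_j$ and at most $1/3$ throughout $A_i$. Apply Hölder's inequality on this event and on its complement. For $Q\in A_i$ and $P\in A_j$, this gives
$$\Big(\int q^\alpha p^{1-\alpha}d\mu\Big)^m\le\max_{0\le x\le1/3,\ 2/3\le y\le1}\big[x^\alpha y^{1-\alpha}+(1-x)^\alpha(1-y)^{1-\alpha}\big]<1 .$$
Hence $\int q^\alpha p^{1-\alpha}d\mu\le e^{-\delta_{ij}}$ for some $\delta_{ij}>0$ that does not depend on $P$ or $Q$.

For each $l\ge1$, split $A_j$ into finitely many parts within which all divergences are at most $1/l$, and pick one point in each part. Let $\nu_j$ be a probability on the chosen points that charges all of them. Then
$$u_{j,n}:=\sup_{P\in A_j}\ \inf_Q\Big\{n\,\mathrm{KL}(P,Q)+\log\frac1{\nu_j(\{Q\})}\Big\}=o(n).$$
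A diagonal argument gives a positive sequence $a_n=o(n)$ with $(1+u_{j,n})/a_n\to0$ for every $j$.

Let $\delta_i$ be the minimum of $1$ and of those $\delta_{ij}$ with $j<i$ that are defined. Set
$$w_i=2^{-i}\min\Big\{1,\ \inf_ne^{n\delta_i-a_n}\Big\}>0,\qquad\pi=\sum_iw_i\nu_i .$$

Let $P^0\in A_j$, with likelihood $L_n^0$, and let $K=K(P^0)$. Among the sets $A_i$ whose index is not $K$, treat separately those with $i<j$ and those with $i>j$. This gives
$$\mathbb E_{P^0}\int_{\Theta_K^c}(L_n/L_n^0)^\alpha\,d\pi\le\sum_{i<j}e^{-n\delta_{ij}}+e^{-a_n}=O(e^{-a_n}),$$
where the finite sum runs over the defined $\delta_{ij}$. By (2.1) and Markov's inequality,
$$\sup_{K'\ne K}\mathrm{crit}_n(K')\le\alpha\log L_n^0-a_n+O_P(1).$$

For the true model, use a point mass that nearly attains the infimum in the definition of $u_{j,n}$. Applying (D.1) to the product measures gives
$$\mathrm{crit}_n(K)\ge\alpha\log L_n^0-O_P(1+u_{j,n}).$$
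Since $1+u_{j,n}=o(a_n)$, the result follows. ∎

## Appendix G. Proofs of the corollaries

**Proof of Corollary 8.** We use a minimum distance selector of the kind found in Donoho (1988) and Dembo and Peres (1994). Let $P_n$ be the empirical measure. Let $\tilde K_n$ be the least $K$ with $d_{\rm Kol}(P_n,\mathcal M_K)<n^{-1/4}$, or $1$ if there is none. It is measurable because a dominated family on $\mathbb R^d$ is separable in total variation.

We have $d_{\rm Kol}(P_n,P^0)=O_P(n^{-1/2})$. Moreover, $P^0$ is at positive distance from each of the finitely many $\mathcal M_K$ with $K<K(P^0)$. The selector is therefore consistent. ∎

**Proof of Corollary 9.** Let $\hat\Sigma=n^{-1}\sum_iX_iX_i^T$ and $\Sigma=WW^T+\sigma^2I_d$. Let $\tilde K_n$ be the number of eigenvalues of $\hat\Sigma$ above $\sigma^2+n^{-1/4}$, or $1$ if there is none. We have $\mathbb E\|\hat\Sigma-\Sigma\|_F^2\le2(\operatorname{Tr}\Sigma)^2/n$. The inequalities of Markov and Weyl then show that this selector is consistent, and that
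$$T(W)\le C\big(1+\|W\|_F^8+s_K(W)^{-8}\big),\qquad W\in\mathbb R^{d\times K}.$$
Here $s_K(W)$ is the least singular value of $W$, and the last term can be omitted when $K=1$.

Let $W_0\in\Theta^*\cap\Theta_K$, and let $\rho_j$ be the law of $W_0+\Xi/j$, where $\Xi$ has i.i.d. standard Gaussian entries. Dominated convergence gives $\int\mathrm{KL}(P_{W_0},P_W)\,d\rho_j\to0$. This proves V(b) when $K=1$.

When $K\ge2$, some $K\times K$ minor $\Delta$ is nonzero at $W_0$, and
$$s_K(W)\ge|\Delta(W)|\,\|W\|_F^{1-K}.$$
The minor is affine in each entry. For a standard Gaussian $\xi$, we have $\mathbb E\log|a+b\xi|\ge\log|a|-C'$ uniformly in $a$ and $b$. Integrating over one entry at a time gives
$$\int\log|\Delta|\,d\rho_j\ge\log|\Delta(W_0)|-C'K^2 .$$
The positive part of $\log|\Delta|$ has bounded expectation under $\rho_j$, so its negative part does too. Hence $\sup_j\int\log T\,d\rho_j<\infty$, which proves V(b).

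For V(a), take one such Gaussian law for each $K$, centred at a fixed matrix of full rank. The divergence is integrable under it because $\mathrm{KL}(P_{W_0},P_W)\le C_{W_0}(1+\|W\|_F^2)$.

Finally, absolutely continuous priors are carried by $\Theta^*$, and the construction of Appendix D adds only absolutely continuous measures. ∎

**Proof of Corollary 10.** Take $\bar K_n$ from Lemma 11 with $N_n=\lfloor\sqrt n\rfloor$, and fix a dense sequence $(z_l)$ in $E$. Let $\mathcal C_n$ consist of the sets
$$C_{K,l}=\big\{\theta\in\Theta_K:\ \mathsf d(\psi(P_\theta),z_l)\le\tfrac32r_{K,n}\big\}.$$
Let $\hat C_n=C_{K,l}$, where $K=\bar K_n$ and $l$ is the first index with $\mathsf d(\hat\psi_{K,n},z_l)\le r_{K,n}/2$.

With $c_n=1$, the hypotheses give $R<\infty$ on $\Theta^*$. Every $\theta'\in V_n(\theta)$ satisfies $\kappa(\theta')=\kappa(\theta)$ and
$$\mathsf d\big(\psi(P_{\theta'}),\psi(P_\theta)\big)\le3r_{\kappa(\theta),n}.$$
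Apply Theorem 2 with $\pi^0=0$ and normalize. For every $\theta\in\Theta^*$, the series $\sum_n\pi(V_n(\theta)^c\mid X_1^n)^2$ is $P_\theta$-almost surely finite, so its terms tend to zero. ∎
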